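\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Zuo's Quasiconcavity Theorem\\ for Team Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a team of agents, each of whom is paid a share of the joint output. Zuo showed that equilibrium output is quasiconcave in the shares when the production function is concave, is strongly separable, and has components satisfying a curvature condition. Here the equilibrium is the solution of the first-order conditions, taken to exist and be unique. We give a direct proof of this theorem that needs no lemmas. Given a contract on a segment, we scale up one endpoint until it yields the same output, and we observe that scaling up cannot lower output. The proof uses only the intermediate value theorem and elementary properties of concave functions.
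\end{abstract}

\section{Introduction}
A principal who sees what a team produces, but not how hard its members work, can motivate them by handing out shares of the output \citep{holmstrom1982}. Each vector of shares $\beta$ sets off a game among the agents, and the principal cares about the output $F(\beta)$ at its equilibrium. What is the cheapest way to reach a given output? If $F$ is quasiconcave, this is a convex program.

The main theorem of \citet{zuo2024} gives a sufficient condition for quasiconcavity when the production function is concave and has the form $h(\sum_i g_i(a_i))$. The difficulty is that $F$ is defined implicitly. When the contract changes, so does the slope of $h$ at the equilibrium, and this feeds back into every agent's incentives. We avoid the feedback by comparing two contracts with the same output, for which the slope is the same. An example shows the whole idea.

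\subsection{An Example}
Let two agents with efforts $a_1,a_2$ produce
\[
f(a)=(a_1a_2)^{1/3}+(a_1a_2)^{1/4}=h(\ln a_1+\ln a_2),\qquad h(t)=e^{t/3}+e^{t/4}.
\]
Agent $i$ maximizes $\beta_if(a)-a_i$, so the first-order conditions are
\[
a=c\beta,\qquad\text{where } c=h'(\ln(a_1a_2)).
\]
The contract $\beta=(0.25,0.25)$ is the midpoint of $\gamma=(0.1,0.4)$ and its mirror image. We can see that $F(\beta)\ge F(\gamma)$ without solving for either equilibrium.

Let $a=c\beta$ be the equilibrium under $\beta$. Multiply $\gamma$ by $\theta=1.25$, so that the entries of $\theta\gamma=(0.125,0.5)$ have the same product as those of $\beta$. The profile $b=c\theta\gamma$ then has $b_1b_2=a_1a_2$. It therefore has the same output and the same slope $c$ as $a$, which makes it the equilibrium under $\theta\gamma$. Raising all shares in proportion cannot lower output, so
\[
F(\beta)=F(\theta\gamma)\ge F(\gamma).
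\]

\subsection{Summary and Outline}
The last display is also the proof in general, once the product of the shares is replaced by a suitable concave function. After reviewing earlier work in Section~\ref{sec:related} and the model in Section~\ref{sec:model}, we give the proof in Section~\ref{sec:main}. Section~\ref{sec:discussion} notes that the same argument gives an exact criterion for quasiconcavity, if Zuo's curvature condition is dropped, the other hypotheses are kept, and $F$ is defined for all positive shares. The proof in Section~\ref{sec:main} uses nothing from the appendix.

\section{Related Work}
\label{sec:related}
Moral hazard in teams goes back to \citet{holmstrom1982}. Algorithms for teams with binary actions are studied by \citet{dutting2023}. For continuous efforts, \citet{dasaratha2024} analyze optimal incentives, and they treat Cobb--Douglas and CES production by transforming it to additive form. \citet{zuo2026} observes that the effort game has a weighted potential and applies this to homogeneous production.

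The closest work is \citet{zuo2024}, which contains the theorem and the only earlier proof that we know. That proof derives a fixed-point equation for the equilibrium value of $\sum_i g_i(a_i)$ (Lemma~1 there). It then identifies each upper level set of this quantity with an explicit set by two inclusions (Lemma~2), and checks that the explicit set is convex (Lemma~3). Each inclusion rests on an assertion, not proved there, that a prescribed output is attained by some coordinatewise larger or smaller contract. These assertions carry real content, as Remark~\ref{rem:concavity} shows.

We borrow from that proof the function $\sum_i y_i$ and the idea of holding the slope of $h$ fixed. What we add is the rescaling of a single endpoint, with its equilibrium written down explicitly. This removes the need for the description of the level sets, for both inclusions, and for both assertions. We use no continuity, range or coordinatewise monotonicity property of the equilibrium map. Our last step is the classical law of supply \citep[Section~5.C]{mwg1995}, which takes one line and is proved in place.

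\section{Team Production Model}
\label{sec:model}
There are $n$ agents, and an effort profile $a\in(0,\infty)^n$ yields output $f(a)$, where $f$ is differentiable and concave. A contract is a vector of shares $\beta\in(0,\infty)^n$, under which agent $i$ earns $\beta_if(a)-a_i$. Following \citet{zuo2024}, we consider the Nash equilibrium given by the first-order conditions
\begin{equation}
\label{eq:foc}
\beta_i\,\partial_if(a)=1\qquad(i=1,\dots,n).
\end{equation}

\begin{definition}
If \eqref{eq:foc} has exactly one solution $a(\beta)$, the induced production function is defined at $\beta$, with value $F(\beta)=f(a(\beta))$.
\end{definition}

Zuo works with $F$ defined at every contract. To this end he imposes the Inada conditions: in addition to concavity, $\partial_if\to\infty$ as $a_i\to0$ and $\partial_if\to0$ as $a_i\to\infty$. We prove quasiconcavity on any convex set where $F$ is defined, which includes his case. The extra generality is useful because the Inada conditions alone do not make \eqref{eq:foc} solvable. For instance, when $f=\sqrt{a_1a_2}$, a solution exists only if $\beta_1\beta_2=4$.

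\section{Quasiconcavity by Rescaling}
\label{sec:main}
The following is Zuo's condition.

\begin{assumption}
\label{as:main}
The production function has these two properties.
\begin{enumerate}
\item $f(a)=h(\sum_ig_i(a_i))$, where $h,g_1,\dots,g_n$ are differentiable and $h$ is strictly increasing.
\item Each $1/g_i'$ is a bijection of $(0,\infty)$ onto itself, and $y_i=g_i\circ(1/g_i')^{-1}$ is strictly increasing and concave.
\end{enumerate}
\end{assumption}

The bijection spells out Zuo's requirement that $y_i$ be well-defined, since his proof evaluates $y_i$ at arbitrary positive numbers. Under the Inada conditions, nothing is gained by asking only that $y_i$ be defined on the range of $1/g_i'$; see Appendix~\ref{app:domain}.

Put $Y(s)=\sum_iy_i(s_i)$ for $s\in(0,\infty)^n$. This function is increasing and concave, and hence continuous. By the definition of $y_i$,
\begin{equation}
\label{eq:Y}
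1/g_i'(a_i)=s_i\ \text{ for all } i\quad\Longrightarrow\quad\sum_ig_i(a_i)=Y(s).
\end{equation}

\begin{theorem}[\citealp{zuo2024}]
\label{thm:main}
If $f$ is concave and satisfies Assumption~\ref{as:main}, then $F$ is quasiconcave on every convex set of contracts on which it is defined.
\end{theorem}

\begin{proof}
Let $\beta$ lie on a segment in this set. We must find an endpoint $\gamma$ with $F(\gamma)\le F(\beta)$. Write $a=a(\beta)$, $t=\sum_ig_i(a_i)$ and $c=h'(t)$. The conditions \eqref{eq:foc} read $1/g_i'(a_i)=c\beta_i$, so $c>0$ and $Y(c\beta)=t$.

Since $Y$ is concave, some endpoint $\gamma$ has $Y(c\gamma)\le t$. For large $\theta$ we have $\theta\gamma\ge\beta$, and so $Y(c\theta\gamma)\ge t$. Hence $Y(c\theta\gamma)=t$ for some $\theta\ge1$. Define $b$ by $1/g_i'(b_i)=c\theta\gamma_i$. Then $\sum_ig_i(b_i)=t$ by \eqref{eq:Y}, and therefore
\[
f(b)=F(\beta),\qquad \theta\,\partial_if(b)=\theta c\,g_i'(b_i)=1/\gamma_i.
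\]

Let $z=a(\gamma)$, so that $\nabla f(z)=\theta\nabla f(b)$. If $\theta=1$, then $z=b$ by uniqueness. If $\theta>1$, the tangent inequalities for the concave function $f$ at $b$ and at $z$ give
\begin{equation}
\label{eq:supply}
\theta\,\bigl(f(z)-f(b)\bigr)\le\theta\,\nabla f(b)\cdot(z-b)=\nabla f(z)\cdot(z-b)\le f(z)-f(b).
\end{equation}
In either case $f(z)\le f(b)$, that is, $F(\gamma)\le F(\beta)$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:supply} is the law of supply for a firm with input prices $1/\gamma_i$ whose output price rises from $1$ to $\theta$. The vector $\theta\gamma$ serves only for this comparison. It need not lie in the given convex set, and its entries may sum to more than one.
\end{remark}

\begin{remark}
\label{rem:concavity}
Every proof must use the concavity of $f$. The function $f(a)=a_1a_2$ satisfies Assumption~\ref{as:main} with $h=\exp$ and $g_i=y_i=\ln$, and \eqref{eq:foc} always has a unique solution. Yet $F(\beta)=1/(\beta_1\beta_2)$ equals $25$ at $(0.1,0.4)$ and $(0.4,0.1)$, and only $16$ at their midpoint. In Zuo's three lemmas, this use of concavity is implicit in the two assertions described in Section~\ref{sec:related}. Here it is the single line \eqref{eq:supply}.
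\end{remark}

\section{Discussion}
\label{sec:discussion}
The function $Y$ is itself an induced production function. It belongs to the additive technology $\sum_ig_i(a_i)$, in which the agents do not interact. The proof works because $h$ merely rescales each level set of $Y$: contracts $s/h'(t)$ with $Y(s)=t$ all induce output $h(t)$.

\paragraph{Relaxing the Curvature Condition}
\citet{zuo2024} asks whether his assumption can be weakened. To choose the endpoint $\gamma$, we needed only that $Y$ is quasiconcave. This weaker condition is also necessary, in the following sense.

\begin{proposition}
\label{prop:iff}
Let $f$ be concave and satisfy Assumption~\ref{as:main}, except that the $y_i$ need not be concave. Suppose $F$ is defined on all of $(0,\infty)^n$. Then $F$ is quasiconcave on $(0,\infty)^n$ if and only if $Y$ is.
\end{proposition}

The proof is in Appendix~\ref{app:iff}. \citet{debreu1982} showed that if a sum of nonconstant functions of separate variables is quasiconcave on a product of open intervals, then at most one summand fails to be concave. So in the setting of Proposition~\ref{prop:iff}, Zuo's curvature condition is necessary for all agents but possibly one.

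\paragraph{Other Production Functions}
We use separability to produce the profile $b$ and an explicit formula for $Y$. We do not give a criterion for production functions that are not strongly separable.

\appendix
\section{Supplementary Proofs}

\subsection{The domain of \texorpdfstring{$y_i$}{y\_i}}
\label{app:domain}
Suppose that $f$ satisfies the Inada conditions and part~1 of Assumption~\ref{as:main}. In place of part~2, suppose only that each $u_i=1/g_i'$ is defined and injective, and that $y_i$ is strictly increasing and concave on the range of $u_i$. We check that the conclusion of Theorem~\ref{thm:main} still holds.

If $n=1$ and $\beta<\gamma$, then $f'(a(\beta))>f'(a(\gamma))>0$. By concavity, $a(\beta)<a(\gamma)$ and $f$ increases between these points. Thus $F$ is increasing, and so quasiconcave.

If $n\ge2$, we show that $u_i$ has range $(0,\infty)$, so that Assumption~\ref{as:main} holds as stated. By Darboux's theorem, the range of $g_i'$ is an interval, and it omits zero. Since $h'\ge0$ and $\partial_if$ is somewhere positive, $g_i'>0$. Hence $u_i=y_i^{-1}\circ g_i$ is strictly increasing. Its range is an interval $(\ell,m)\subseteq(0,\infty)$, so it is continuous.

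If $m<\infty$, then $g_i'>1/m$, so $g_i=y_i\circ u_i$ is unbounded above. This is impossible, since a concave function on a bounded open interval is bounded above.

If $\ell>0$, then $g_i'<1/\ell$, so $g_i(0+)$ is finite. Fix the other efforts and let $a_i\to0$. Then $\sum_jg_j(a_j)$ decreases to a finite limit $t_0$. The range $T$ of this sum over all profiles is an open interval with lower endpoint $\sum_jg_j(0+)$. That endpoint is below $t_0$ because $n\ge2$, so $t_0\in T$. Moreover, $h'$ is continuous on $T$. Indeed, $h'(\sum_jg_j(a_j))=u_1(a_1)\,\partial_1f(a)$ is continuous in $a_1$, as $f$ is concave and differentiable, and $g_1$ is continuous and strictly increasing. Therefore $\partial_if\to h'(t_0)/\ell<\infty$, contrary to the Inada conditions. \qed

\subsection{The exact criterion}
\label{app:iff}
\begin{proof}[Proof of Proposition~\ref{prop:iff}]
Each $y_i$ is increasing and maps onto the interval $g_i((0,\infty))$, so $Y$ is continuous. If $Y$ is quasiconcave, the proof of Theorem~\ref{thm:main} therefore applies.

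For the converse, we first note that $F(\theta\gamma)>F(\gamma)$ whenever $\theta>1$. Inequality \eqref{eq:supply}, with $z=a(\gamma)$ and $b=a(\theta\gamma)$, gives $f(b)\ge f(z)$. If equality held, it would also give $\nabla f(z)\cdot(z-b)=0$. Then $b$, like $z$, would maximize $x\mapsto f(x)-\nabla f(z)\cdot x$. This would force $\nabla f(b)=\nabla f(z)$, contradicting $\theta>1$.

Now suppose $Y$ is not quasiconcave. Choose $s$ on a segment whose endpoints $v,w$ satisfy $Y(v),Y(w)>Y(s)$, and put $t=Y(s)$ and $c=h'(t)$. We have $c>0$, because $f$ is concave and strictly increasing in each effort and so has positive partial derivatives. Whenever $Y(r)=t$, the profile defined by $1/g_i'(b_i)=r_i$ solves \eqref{eq:foc} for the contract $r/c$, so $F(r/c)=h(t)$.

Since $\rho v\le s$ for small $\rho>0$, there is a $\rho\in(0,1)$ with $Y(\rho v)=t$. Consequently
\[
F(v/c)>F(\rho v/c)=h(t)=F(s/c).
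\]
Likewise $F(w/c)>F(s/c)$, so $F$ is not quasiconcave.
\end{proof}

\end{document}
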